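# Chaos Along the Solution Path of SLOPE

Claude

*Autonomous unpublished manuscript*

**Abstract**

SLOPE groups variables into clusters, and its solution path is used to select a regularization parameter at which these clusters are interpreted. We determine how long the clusters last along the path when the design is random and the number of variables $p$ is comparable to the number of observations. Their lifetime is of order $1/p$. Two solutions whose parameters differ by much less than $1/p$ have almost the same clusters. If the parameters differ by much more than $1/p$, almost no cluster of two or more variables is shared. Both statements hold simultaneously along the path, so they apply to data-driven parameters. For Gaussian designs, deleting a single observation also replaces almost all such clusters.

## 1 Introduction

Given $X\in\mathbb R^{n\times p}$, $y\in\mathbb R^n$, weights $\lambda_1>\dots>\lambda_p>0$ and $\gamma>0$, the SLOPE estimator [3] is

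$$\widehat\beta(\gamma)=\arg\min_{b\in\mathbb R^p}\ \frac12\|y-Xb\|^2+\gamma J_\lambda(b),\qquad J_\lambda(b)=\sum_{i=1}^p\lambda_i|b|_{\downarrow i},\tag{1}$$

where $|b|_{\downarrow1}\ge\dots\ge|b|_{\downarrow p}$ are the ordered absolute values of $b$. Arithmetic weights give OSCAR [5]. Unlike the LASSO, SLOPE produces clusters of coefficients with the same absolute value. These are commonly read as groups of variables having the same effect.

Dupuis and Tardivel [9] proved that the path $\gamma\mapsto\widehat\beta(\gamma)$ is continuous and piecewise linear, and gave an algorithm to compute it. They use the path to minimize Stein's unbiased risk estimate (SURE) and then interpret the clusters found at the minimizer. This raises a question. Do the clusters describe the data, or only the particular value of $\gamma$ that was selected?

Earlier work does not answer it in high dimension. Pattern recovery [4] and pattern convergence [11] concern one parameter at a time, and their asymptotic results keep $p$ fixed or let the signal grow. The grouping guarantee of [10] requires nearly identical columns. For $n$ proportional to $p$, the results of [7, 12] give the limits of averages of continuous functions of the coefficients. Such averages cannot detect whether two given coefficients are equal. Many fusions and splits were observed numerically on SLOPE paths in [17], and the number of nodes of the LASSO path is studied in [13, 15]. However, a count of nodes does not tell whether a cluster that splits soon forms again.

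In this article we show that, for $n$ comparable to $p$, the clusters are renewed on the scale $1/p$ (Theorem 1). The design may be correlated and non-Gaussian, and the fit is only required to stay away from interpolation. Theorem 2 verifies this requirement for tall designs and for all Gaussian designs, including $p>n$. It also shows that the number of clusters concerned is of order $p$. We call the phenomenon chaos, by analogy with temperature chaos in spin glasses [6]. It does not occur for orthogonal designs.

The proof of Theorem 1 combines nets and small-ball probabilities, as in the study of smallest singular values [14]. We apply them to the optimality conditions at two points of the path at once.

## 2 Basic notions

We write $\|\cdot\|$ for the Euclidean and operator norms, and set $\lambda_{p+1}=|b|_{\downarrow p+1}=0$.

### 2.1 Clusters and subdifferential

**Definition 1** *A* cluster *of $b\in\mathbb R^p$ is a nonempty set $\{l:|b_l|=t\}$ with $t>0$. It is* proper *if it has at least two elements. The* gaps *of $b$ are $\mathrm{gap}_i=|b|_{\downarrow i}-|b|_{\downarrow i+1}$, and $i$ is a* cut *if $\mathrm{gap}_i>0$.*

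The number of clusters, denoted $k$, equals the number of cuts. The *pattern* of $b$ consists of its signs and its ordered list of clusters [19]. The vectors with a given pattern span a space $T$ of dimension $k$.

The subdifferential $\partial J_\lambda(b)$ is a product of permutahedra [9, 19]. A vector $z$ belongs to it exactly when the following two conditions hold.

- On a cluster occupying the ranks $i,\dots,j$, the vector $(\mathrm{sign}(b_l)z_l)_l$ is a convex combination of permutations of $(\lambda_i,\dots,\lambda_j)$. In particular $\lambda_j\le|z_l|\le\lambda_i$.
- On the null components, $z$ is a convex combination of signed permutations of the remaining weights.

Hence $\|z\|\le\|\lambda\|$ and $\|z\|_1\le\|\lambda\|_1$, and the affine hull of $\partial J_\lambda(b)$ is a translate of $T^\perp$.

Every $v\in\mathbb R^p$ has a unique Moreau decomposition

$$v=b(v)+z(v),\qquad z(v)\in\partial J_\lambda(b(v)),$$

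and both terms are $1$-Lipschitz in $v$. The vectors $v$ for which $b(v)$ has a given pattern form a convex *cell*. It is the orthogonal sum of a cone in $T$ and of the corresponding subdifferential.

### 2.2 Comparing two patterns

**Definition 2** *Let $\mathrm{lost}(b,\tilde b)$ be the number of clusters of $b$ that are not clusters of $\tilde b$. The* overlap *$\mathrm{ov}(b,\tilde b)$ is the largest size of a family of pairs of variables such that:*

- *each pair lies inside a cluster of $b$ and inside a cluster of $\tilde b$;*
- *different pairs lie in different clusters of $b$, and in different clusters of $\tilde b$.*

Thus $\mathrm{ov}(b,b)$ is the number of proper clusters of $b$. The overlap is at least the number of common proper clusters, and it also detects clusters that survive in part.

**Example 1** *For $b=(3,-3,2,2,2,1,0)'$ and $\tilde b=(4,-3,3,2,2,2,0)'$, we have $\mathrm{lost}(b,\tilde b)=3$. Only the pair $\{4,5\}$ is tied in both vectors, so $\mathrm{ov}(b,\tilde b)=1$.*

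### 2.3 The model

Fix $K\ge2$ and a compact interval $\Gamma\subset(0,\infty)$. Let

$$X=G\Sigma^{1/2}/\sqrt n,\qquad y=X\beta+\varepsilon,$$

where $\Sigma$ and $\beta$ are deterministic. An auxiliary vector $\tilde\varepsilon\in\mathbb R^n$ will serve to perturb the response. We assume throughout:

- **(A1)** The entries of $W=(G\,|\,\varepsilon\,|\,\tilde\varepsilon)\in\mathbb R^{n\times(p+2)}$ are independent with densities at most $K$, and $\mathbb P(\|W\|>K\sqrt n)\le Ke^{-p/K}$.
- **(A2)** The ratio $n/p$ and the eigenvalues of $\Sigma$ lie in $[1/K,K]$, and $\|\beta\|^2\le Kp$.
- **(A3)** $\|\lambda\|^2\le Kp$, and $\lambda_i-\lambda_{i+1}\ge1/(Kp)$ for $1\le i\le p$.

The entries of $W$ need not be centered or identically distributed. Assumption (A3) holds for the Benjamini–Hochberg weights at a fixed level [3] and for the arithmetic weights from $4$ to $1$ used in [9]. By Chebyshev's sum inequality, it implies

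$$J_\lambda(b)\ge\|b\|_1/(2K).\tag{2}$$

Since $X$ has a density, almost surely the solution of (1) is unique for all responses and all $\gamma$ [19, Proposition 3]. For

$$\omega=(\gamma,\rho)\in\Omega:=\Gamma\times[-n^{-1/4},n^{-1/4}],$$

let $\widehat\beta(\omega)$ be the solution with parameter $\gamma$ and response $y+\rho\tilde\varepsilon$. Let $r(\omega)$ be its residual vector and $k(\omega)$ its number of clusters. The usual solution path corresponds to $\rho=0$.

Positive constants $c,C$ depend only on $K$, $\Gamma$ and the tolerance $\delta$ used below. *With high probability* means with probability at least $1-Ce^{-cp}$.

## 3 Lifetime of the clusters

### 3.1 Persistence and chaos

**Definition 3** *A parameter $\omega$ is $K$-*regular *if*

$$\|\widehat\beta(\omega)\|^2\le Kp,\qquad\|r(\omega)\|^2\ge n/K,\qquad k(\omega)\le(1-1/K)n.$$

These conditions keep the fit away from interpolation, and they can be checked on the computed path.

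**Theorem 1** *For every $\delta\in(0,1)$ there is $A=A(\delta,K,\Gamma)$ such that, with high probability, the following holds for all $\omega_1,\omega_2\in\Omega$ joined by a segment of $K$-regular parameters.*

1. *(Persistence) If $\|\omega_1-\omega_2\|\le\dfrac1{Ap}$, then $\mathrm{lost}(\widehat\beta(\omega_1),\widehat\beta(\omega_2))\le\delta p$.*
2. *(Chaos) If $\|\omega_1-\omega_2\|\ge\dfrac Ap$, then $\mathrm{ov}(\widehat\beta(\omega_1),\widehat\beta(\omega_2))\le\delta p$.*

The proof also gives $\|\widehat\beta(\omega_1)-\widehat\beta(\omega_2)\|\le C\sqrt p\,\|\omega_1-\omega_2\|$. So the clusters are renewed while the coefficients barely move. Statement 2 has no upper limit on the distance, so it also excludes a later return of the old clusters.

### 3.2 Regularity and number of proper clusters

**Theorem 2** *Let $\varepsilon\sim N(0,\sigma^2I_n)$ with $1/K\le\sigma\le K$, and $\tilde\varepsilon\sim N(0,I_n)$. Assume that either*

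*(a) $n\ge(1+1/K)p$, or (b) the entries of $G$ are standard Gaussian.*

*For every $\delta\in(0,1)$, the following holds with high probability.*

1. *Every $\omega\in\Omega$ is $K'$-regular, for a constant $K'=K'(K,\Gamma)\ge K$.*
2. *For every $\omega\in\Omega$ with $\|\widehat\beta(\omega)\|_1\ge\delta p$, the solution has at least $cp$ proper clusters.*
3. *$\|\widehat\beta(\gamma)\|_1\ge cp$ for every $\gamma\in\Gamma$ with $\gamma\le\gamma_0$, where $\gamma_0>0$ depends only on $K$.*

Assumptions (A1)–(A3) remain true when $K$ is increased. In settings (a) and (b), Theorem 1 therefore applies to **all** pairs of parameters.

### 3.3 Consequences

The first corollary follows directly from Theorems 1 and 2.

**Corollary 1** *In setting (a) or (b), let $p\to\infty$ with $K,\Gamma,\delta$ fixed. Let $\widehat\gamma_1,\widehat\gamma_2\in\Gamma$ be any data-dependent parameters, with $\|\widehat\beta(\widehat\gamma_1)\|_1\ge\delta p$ with probability tending to one. Let $F$ be the fraction of proper clusters of $\widehat\beta(\widehat\gamma_1)$ that are also clusters of $\widehat\beta(\widehat\gamma_2)$. Then, with all limits in probability,*

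$$p|\widehat\gamma_1-\widehat\gamma_2|\to0\ \Longrightarrow\ F\to1,\qquad\quad p|\widehat\gamma_1-\widehat\gamma_2|\to\infty\ \Longrightarrow\ F\to0.$$

For instance, SURE and cross-validation can agree on a positive fraction of the proper clusters only if they select parameters within $O(1/p)$ of each other.

**Corollary 2** *In setting (b), fix $\gamma\in\Gamma$ and let $\widehat\beta^{-}(\gamma)$ be the solution computed without the first observation. For every $\delta\in(0,1)$,*

$$\mathbb P\big(\mathrm{ov}(\widehat\beta(\gamma),\widehat\beta^-(\gamma))>\delta p\big)\le C/\sqrt p.$$

**Remark 1** *Orthogonal designs behave differently along the path. If $X'X=I_p$, then $|\widehat\beta(\gamma)|_\downarrow$ is the nonnegative nonincreasing isotonic fit of $|X'y|_\downarrow-\gamma\lambda$ [3]. An index $i$ is a cut exactly when every block average ending at $i$ is positive and exceeds every block average starting at $i+1$. This condition only becomes harder as $\gamma$ grows. So clusters merge or vanish but never split, like the sticky particles of [20].*

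*If $\Gamma$ is divided into $N$ equal steps, an average step then loses at most $2p/N$ clusters. In contrast, (A1) allows an orthogonal design plus independent $N(0,\kappa^2/n)$ entries, for any fixed $\kappa>0$.*

## 4 Law of the solution at one parameter

Theorem 2 rests on a comparison with a fixed design. For $\tau,s>0$ and $g\sim N(0,I_p)$, put $\xi=\Sigma\beta+s\Sigma^{1/2}g$ and solve

$$\Sigma b+\tau z=\xi,\qquad z\in\partial J_\lambda(b).\tag{3}$$

This is SLOPE with Gram matrix $\Sigma$, parameter $\tau$ and noise level $s$. Let $\Sigma_T$ be the compression of $\Sigma$ to $T$. On each cell, the bijection $v\mapsto\Sigma b(v)+\tau z(v)$ has determinant $\tau^{p-k}\det\Sigma_T$. Hence $v=b+z$ has density

$$q_{\tau,s}(v)=\frac{\tau^{p-k}\det\Sigma_T}{(2\pi s^2)^{p/2}\sqrt{\det\Sigma}}\exp\left(-\frac{\|\Sigma^{1/2}(b-\beta)+\tau\Sigma^{-1/2}z\|^2}{2s^2}\right).\tag{4}$$

A joint density of this kind was used for the LASSO in [21].

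**Proposition 1** *Let $\tau,s\in[1/K,K]$ and $\delta\in(0,1)$. With high probability, the solution $b$ of (3) either has $\|b\|_1<\delta p$ or has at least $cp$ proper clusters.*

For the LASSO, the analogue of (3) is known to approximate the Gaussian design model [8]. We need an exact comparison, which we derive from Rice's formula. That formula is applied to smooth empirical risks in [1].

Consider setting (b) at $\omega=(\gamma,0)$, and put $\widehat v=\widehat\beta+X'r/\gamma$. Let $\chi^2$ be an independent chi-square variable with $n-1$ degrees of freedom, and set

$$\widehat s^{\,2}=\frac{n\sigma^2+\|\Sigma^{1/2}(\beta-\widehat\beta)\|^2}{\chi^2},\qquad\widehat a=\frac{\|r\|}{\sqrt n\,\widehat s}.$$

For a point $(v,a,s)$, write

$$h=\Sigma^{1/2}(\beta-b),\qquad w=\gamma\Sigma^{-1/2}z,\qquad R=\sqrt n\,as,\qquad x=\frac{R^2-h'w}{\sigma R}.$$

Let $M$ be the compression of $I_p-hh'/(n\sigma^2+\|h\|^2)$ to $\Sigma^{1/2}T$, and $w_T$ the projection of $w$ on this space. Set

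$$D=\Big(1-\frac kn\Big)\det M+\frac{w_T'\,\mathrm{adj}(M)\,w_T}{R^2}.$$

Since $0\prec M\preceq I$, we have $0\le D\le1+\|w\|^2/R^2$.

**Proposition 2** *Let $\varphi$ be the standard normal density. The triple $(\widehat v,\widehat a,\widehat s)$ has density*

$$q_{\gamma/a,s}(v)\cdot\frac{2(n-1)\sqrt n}{a\sigma}\cdot\frac{e^{-na}(na)^{n-k}}{(n-k)!}\cdot\varphi\Big(x-\frac{\sqrt n\,\sigma}{s}\Big)\,D\,\mathbf 1_{k\le n}.\tag{5}$$

## 5 Conclusion and future works

When $n$ is comparable to $p$, almost every proper cluster is specific to the value of $\gamma$ at which it is read, up to a precision of order $1/p$. Equal true coefficients do not prevent this. Neither do correlations, as long as $\Sigma$ is well conditioned.

These results count clusters, so they leave room for $o(p)$ stable ones. In particular they say nothing about very large clusters, which may contain a positive fraction of the variables. They also do not concern the regime $p\ll n$, to which the wine data interpreted in [9] belong.

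Two questions remain. The first is to prove regularity for non-Gaussian designs with $p\ge n$. The second is to find the limit of $F$ when $p|\gamma_1-\gamma_2|$ converges to a positive constant.

## 6 Appendix

We may assume that $p$ is large. In the proofs of Theorems 1 and 2 we work on the event $\|W\|\le K\sqrt n$. There $\|X\|\le C$ and $\|r(\omega)\|\le\|y+\rho\tilde\varepsilon\|\le C\sqrt n$.

### Small-ball estimates along the path

Put $z(\omega)=X'r(\omega)/\gamma$ and $v(\omega)=\widehat\beta(\omega)+z(\omega)$. For any $\omega$ and $v$, let

$$u(\omega,v)=\big(\Sigma^{1/2}(\beta-b(v))/\sqrt n,\ 1,\ \rho\big)\in\mathbb R^{p+2}.$$

By the optimality conditions, $(v,r)=(v(\omega),r(\omega))$ solves

$$Wu(\omega,v)=r,\qquad G'r/\sqrt n=\gamma\Sigma^{-1/2}z(v).\tag{6}$$

For fixed $(\omega,v,r)$, these equations are linear in $W$.

Call $\omega$ *bounded* if it satisfies the first two conditions of Definition 3. Set $\eta=e^{-p}$, so that any fixed power of $1/\eta$ is at most $C^p$. Write $E^+$ for the $\eta\sqrt n$-neighborhood of a set $E$.

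We use the following result [18, Theorem 1.1]. If a random vector has independent coordinates with densities at most $K$, then its orthogonal projection on any $d$-dimensional subspace has density at most $(C_0K)^d$, where $C_0$ is absolute.

**Lemma 1** *Take one or two deterministic vectors $u_i\in\mathbb R^{p+2}$ and one or two deterministic vectors $r_j\in\mathbb R^n$. Suppose that the matrices with columns $(u_i)$ and $(r_j/\sqrt n)$ have smallest singular values at least $c$. For any deterministic centers $a_i,\bar a_j$ and radii $\eta_i,\bar\eta_j\ge\eta$,*

$$\mathbb P\Big(\|Wu_i-a_i\|\le\eta_i\sqrt n,\ \ \|G'r_j/\sqrt n-\bar a_j\|\le\bar\eta_j\sqrt n\ \text{ for all }i,j\Big)\le C^p\prod_i\eta_i^n\prod_j\bar\eta_j^{\,p}.$$

*Proof.* Let the columns of $Q$ be an orthonormal basis of the orthogonal complement of the $r_j$. Consider the linear map

$$W\mapsto\big((Q'Wu_i)_i,\ (G'r_j/\sqrt n)_j\big).$$

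Its two components depend on the orthogonal parts $QQ'W$ and $(I-QQ')W$. Each component is onto, with singular values at least $c$. By the quoted result, the image of $W$ has density at most $C^p$.

A ball of radius $t\sqrt n$ in dimension $d\in\{n-2,n-1,p\}$ has volume at most $(Ct)^d$. Multiplying these volumes gives the bound up to a factor $\eta^{-4}\le C^p$. ∎

**Lemma 2** *For every bounded deterministic set $E\subset\mathbb R^p$, the probability that $v(\omega)\in E$ for some bounded $\omega$ is at most $C^p\,\mathrm{vol}(E^+)$.*

*Proof.* Choose three nets:

- an $\eta$-net of $\Omega$, of size at most $C^p$;
- an $\eta\sqrt n$-net of $\{r:n/K\le\|r\|^2\le Cn\}$, of size at most $(C/\eta)^n$;
- a maximal $\eta\sqrt n$-separated subset of $E$, of size at most $(C/\eta)^p\,\mathrm{vol}(E^+)$.

Round $(\omega,v(\omega),r(\omega))$ to these nets. Since $b(\cdot)$ and $z(\cdot)$ are Lipschitz, the rounded point satisfies (6) up to errors $C\eta\sqrt n$. For each net point we have $\|u\|\ge1$, so by Lemma 1 this has probability at most $C^p\eta^{n+p}$. A union bound concludes. ∎

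**Lemma 3** *For every $\delta>0$ there is $\alpha>0$ such that, with high probability, for every bounded $\omega$ at most $\delta p$ gaps of $\widehat\beta(\omega)$ lie in $(0,\alpha/p]$.*

*Proof.* Let $\alpha<1$. Take a cell $\mathcal C$ and a set $I$ of more than $\delta p$ of its cuts. Consider the convex set

$$E_{\mathcal C,I}=\{v\in\mathcal C:\ \|b(v)\|_1\le Kp,\ \ \mathrm{gap}_i\le\alpha/p\text{ for }i\in I\}.$$

We have $\|b\|_1=\sum_ii\,\mathrm{gap}_i$. Under the probability density on $\mathcal C$ proportional to $e^{-\|b(v)\|_1}$, the positive gaps are therefore independent exponential variables with rates at most $p$. Thus

$$\mathrm{vol}(E_{\mathcal C,I})\le e^{Kp}\alpha^{\delta p}\int_{\mathcal C}e^{-\|b(v)\|_1}dv.$$

Since $\|b(v)\|_1\ge\|v\|_1-\|\lambda\|_1$, the integrals over all cells sum to at most $2^pe^{\|\lambda\|_1}$. There are at most $2^p$ sets $I$ per cell, so

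$$\sum_{\mathcal C,I}\mathrm{vol}(E_{\mathcal C,I})\le C^p\alpha^{\delta p}.$$

Each $E_{\mathcal C,I}$ contains a ball of radius $c\alpha p^{-2}$. Its center is $b+z$, where all positive gaps of $b$ equal $\alpha/(2p)$ and $z$ is the barycenter of the subdifferential. Indeed, by (A3), the partial-sum inequalities defining each permutahedron have slack at least $1/(2Kp)$ at the barycenter.

By convexity, $E_{\mathcal C,I}^+$ lies in a dilate of $E_{\mathcal C,I}$ with ratio $1+Cp^{3}\eta/\alpha$. For large $p$ this at most doubles the volume. Apply Lemma 2 to the union of these sets and take $\alpha$ small. ∎

**Lemma 4** *With high probability, for every $K$-regular $\omega$, every $x$ in the pattern space $T$ of $\widehat\beta(\omega)$ and all $s,t\in\mathbb R$,*

$$\|Xx+s\tilde\varepsilon+t\,r(\omega)\|\ge c\big(\|x\|+\sqrt n|s|+\sqrt n|t|\big).$$

*Proof.* Write $Xx+s\tilde\varepsilon=W\tilde u$ with $\tilde u=(\Sigma^{1/2}x/\sqrt n,0,s)$. It suffices to find a constant $\alpha>0$ such that

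$$\|W\tilde u+tr\|\ge\alpha\sqrt n\quad\text{whenever }\|\tilde u\|=1.\tag{7}$$

The bound on $t$ then follows from $|t|\,\|r\|\le\|W\tilde u+tr\|+K\sqrt n\|\tilde u\|$.

Suppose that (7) fails, so that $|t|\le C$. Round $(\omega,v,r)$ as in Lemma 2, with $E$ a ball of radius $C\sqrt p$. There are at most $C^p\eta^{-n-p}$ rounded points.

The rounded point $v^\circ$ and the set of cuts determine $T$. Indeed, if $i$ is a cut, then the $i$ largest coefficients have $|z_l|\ge\lambda_i$, and the others have $|z_l|\le\lambda_{i+1}$. As $\|z-z(v^\circ)\|<1/(2Kp)$, these $i$ variables and their signs can be read from $z(v^\circ)$. This is the reconstruction used in [9, Algorithm 1]. So each rounded point leaves at most $2^p$ possible spaces $T$.

For each such space of dimension $k\le(1-1/K)n$, round $(\tilde u,t)$ to an $\alpha$-net of size at most $(C/\alpha)^{k+2}$. After rounding, (6) holds up to $C\eta\sqrt n$, and $\|W\tilde u+tr\|\le C\alpha\sqrt n$.

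The vector $u$ has bounded norm and its coordinate $p+1$ equals $1$. The vector $\tilde u$ is a unit vector and its coordinate $p+1$ equals $0$. Hence the matrix $(u\,|\,\tilde u)$ has smallest singular value at least $c$. By Lemma 1, each net point contributes probability at most $C^p\eta^{n+p}\alpha^n$. The total is at most $C^p\alpha^{n/K-2}$, which is exponentially small for small $\alpha$. ∎

### Geometry of a regular segment

Below, an index $j\in\{1,2\}$ denotes evaluation at $\omega_j$. We write $b_j=\widehat\beta(\omega_j)$ and $\Delta=\|\omega_2-\omega_1\|>0$.

**Lemma 5** *On the event of Lemma 4, suppose that the segment $[\omega_1,\omega_2]$ is $K$-regular. Then*

$$\|b_2-b_1\|+\|v_2-v_1\|+\|r_2-r_1\|\le C\Delta\sqrt n.\tag{8}$$

*If also $J_\lambda(b_j)\ge c_1p$ for $j=1,2$, then the matrices*

$$\Big(u_1\ \Big|\ \frac{u_2-u_1}\Delta\Big)\qquad\text{and}\qquad\frac1{\sqrt n}\Big(r_1\ \Big|\ \frac{r_2-r_1}\Delta\Big)\tag{9}$$

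*have smallest singular values at least $c$, where $c$ also depends on $c_1$.*

*Proof.* The vector $\widehat\beta(\omega)/\gamma$ is the solution with parameter $1$ and response $Y=(y+\rho\tilde\varepsilon)/\gamma$. Its residual is $\theta=r/\gamma$. The map $(\gamma,\rho)\mapsto(1/\gamma,\rho/\gamma)$ is bi-Lipschitz on $\Omega$ and preserves segments. We may therefore parametrize the segment by $Y=Y_1+td$, with $t\in[0,1]$ and $\|d\|\le C\Delta\sqrt n$.

By [9, Theorem 1], whose proof applies to any line of responses, the solution is continuous and piecewise affine in $t$. On a piece, let $P$ be the orthogonal projection on $XT$. The affine formula of that theorem shows that $\theta$ has derivative $(I-P)d$. It also shows that $\widehat\beta/\gamma$ has derivative $x\in T$ with $Xx=Pd$. Lemma 4 gives $\|x\|\le C\|d\|$. Integrating and using $z=X'\theta$ proves (8).

At any point of the segment, $y=r+X\widehat\beta-\rho\tilde\varepsilon$. Hence $d=t_0r+s_0\tilde\varepsilon$ modulo $XT$, with $|t_0|+|s_0|\ge c\Delta$. By Lemma 4, $\|(I-P)d\|\ge c\Delta\sqrt n$. Therefore

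$$d'(\theta_2-\theta_1)=\int_0^1\|(I-P)d\|^2dt\ge c\Delta^2n,\qquad\text{so}\qquad\|\theta_2-\theta_1\|\ge c\Delta\sqrt n.\tag{10}$$

We next bound from below the area $\|\theta_1\wedge\theta_2\|$ of the parallelogram spanned by $\theta_1$ and $\theta_2$. We have

$$r'(y+\rho\tilde\varepsilon)=\|r\|^2+\gamma J_\lambda(\widehat\beta)\ge n/K.$$

As $|\rho|\le n^{-1/4}$, it follows that $y'\theta_j\ge cn$ for $j=1,2$.

The area is symmetric in the two indices, so assume $y'\theta_2\ge y'\theta_1$. Write $\theta_2=\kappa\theta_1+e$ with $\kappa\ge1$ and $e\perp y$. Since $X'\theta_2$ lies in the unit ball of the dual norm,

$$J_\lambda(b_1)\ge b_1'X'\theta_2=\kappa J_\lambda(b_1)+b_1'X'e.$$

Thus $\kappa-1\le C\|e\|/\sqrt n$, and so $\|\theta_2-\theta_1\|\le C\|e\|$. Together with (10), this gives

$$\|\theta_1\wedge\theta_2\|=\|\theta_1\wedge e\|\ge\|e\|\,\frac{y'\theta_1}{\|y\|}\ge c\Delta n.$$

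The columns of the second matrix in (9) therefore span an area at least $c$, and they have bounded norms by (8). This bounds its smallest singular value. The second matrix is $W/\sqrt n$ times the first, so the bound for the first follows. ∎

### Proof of Theorem 1

**1) Persistence.** Let $\mathcal S_j$ be the chain of nonempty sets $\{l:|b_{j,l}|\ge t\}$, $t>0$. Its elements correspond to the cuts of $b_j$.

If a set belongs to $\mathcal S_1\setminus\mathcal S_2$, then some absolute coefficient reaches or crosses the midpoint of the corresponding gap as we pass from $b_1$ to $b_2$. It thus travels over at least half of this gap. The gap intervals are disjoint, so by (8) the gaps concerned sum to at most

$$2\|b_2-b_1\|_1\le Cp\Delta\le C/A.$$

Lemma 3 with tolerance $\delta/6$ now gives, for large $A$,

$$|\mathcal S_1\setminus\mathcal S_2|\le\frac{\delta p}6+\frac{Cp}{\alpha A}\le\frac{\delta p}3.$$

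The same bound holds with the indices exchanged. Clusters are the differences between consecutive sets of the chain, starting from the empty set. Hence

$$\mathrm{lost}(b_1,b_2)\le2|\mathcal S_1\setminus\mathcal S_2|+|\mathcal S_2\setminus\mathcal S_1|\le\delta p.$$

**2) Chaos.** Work on the events of Lemma 4 and of Lemma 3 with tolerance $\delta/2$. Suppose that a regular segment has $\Delta\ge A/p$ and $\mathrm{ov}(b_1,b_2)>\delta p$. In what follows, no constant depends on $A$.

*Nondegeneracy.* Each $b_j$ has more than $\delta p$ cuts, so more than $\delta p/2$ of its gaps exceed $\alpha/p$. Therefore $\|b_j\|_1=\sum_ii\,\mathrm{gap}_i\ge\alpha\delta^2p/8$. By (2), both parts of Lemma 5 apply.

*From ties to close coordinates.* On a cluster occupying the ranks $i,\dots,i'$, the numbers $|v_l|$ differ by at most $\lambda_i-\lambda_{i'}$. Call this quantity the width of the cluster.

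At most $\delta p/8$ clusters start at a rank $i\le\delta p/8$. The widths of the others sum to at most $\lambda_{\lceil\delta p/8\rceil}\le\sqrt{8K/\delta}$. With $L=(8/\delta)\sqrt{8K/\delta}$, all but $\delta p/4$ clusters of each solution thus have width at most $L/p$.

Put $m=\lceil\delta p/2\rceil$. By the definition of the overlap, there are $m$ disjoint pairs $\{l,l'\}$ such that

$$\big|\,|v_{j,l}|-|v_{j,l'}|\,\big|\le L/p\qquad\text{for both }j=1\text{ and }j=2.\tag{11}$$

*Volume.* Round $\omega_1$ and $\omega_2$ to an $\eta$-net of $\Omega$. There are at most $C^p$ choices; fix one. From now on $\Delta$ is the distance between the rounded parameters, so $\Delta\ge A/(2p)$.

Let $E\subset\mathbb R^{2p}$ be the set of $(v_1,v_2)$ with $\|v_1\|\le C\sqrt p$ and $\|v_2-v_1\|\le C\Delta\sqrt p$ that satisfy (11) for some $m$ disjoint pairs. Points of $E^+$ satisfy the same conditions with $C$ and $L$ doubled.

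There are at most $p^{2m}/m!$ choices of pairs. Set aside one variable from each pair. The remaining coordinates of $(v_1,v_2)$ range over a volume at most $C^p\Delta^{p-m}$. Given these, each of the $2m$ coordinates set aside lies in a set of length at most $8L/p$. Consequently

$$\mathrm{vol}(E^+)\le C^p\Delta^{p-m}\,\frac{p^{2m}}{m!}\Big(\frac{8L}p\Big)^{2m}\le C^p\Delta^p\Big(\frac{64eL^2}{m\Delta}\Big)^m\le C^p\Delta^pA^{-m}.\tag{12}$$

*Probability.* Round $(v_1,v_2)$ to an $\eta\sqrt n$-net of $E$, of size at most $(C/\eta)^{2p}\,\mathrm{vol}(E^+)$. Round $r_1$ and $r_2-r_1$ at the same resolution. By (8), this takes at most $(C/\eta)^n(C\Delta/\eta)^n$ points.

Since $\eta/\Delta$ is exponentially small, the rounded matrices (9) still have smallest singular values at least $c$. We keep only the net points with this property.

The rounded point satisfies (6) at $\omega_1$ up to $C\eta\sqrt n$. It satisfies the difference of the two systems (6), divided by $\Delta$, up to $C(\eta/\Delta)\sqrt n$. Apply Lemma 1 to the columns of (9). For each net point, these approximate equations hold with probability at most

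$$C^p\,\eta^{n+p}\,(\eta/\Delta)^{n+p}.$$

Summing over the nets gives $C^p\Delta^{-p}\,\mathrm{vol}(E^+)$. By (12), and after summing over the rounded parameters, the total probability is at most $C^pA^{-\delta p/2}$. For large $A$, this is at most $e^{-p}$. ∎

### Proof of Proposition 1

The function $\|b\|_1$ is $C\sqrt p$-Lipschitz in $g$. If $\mathbb E\|b\|_1<\delta p/2$, Gaussian concentration proves the claim. So assume $\mathbb E\|b\|_1\ge\delta p/2$. Note that $\mathbb E\|b\|^2\le Cp$.

**1) The mean of $k$ is of order $p$.** The Jacobian of $g\mapsto\Sigma^{1/2}b/s$ is almost everywhere an orthogonal projection of rank $k$. By the Gaussian Poincaré inequality,

$$\sum_l\mathrm{Var}(b_l)\le C\,\mathbb Ek.\tag{13}$$

Let $b^{(l)}$ minimize $\frac12b'\Sigma b-\xi'b+\tau J_\lambda(b)$ subject to $b_l=0$. Put $t_l=(\Sigma b^{(l)})_l$, which depends only on the other coordinates $\xi_{-l}$. If $\xi_l$ is replaced by $t_l$, then $b^{(l)}$ solves (3) with $z_l=0$. Monotonicity of the subdifferential and coordinate $l$ of (3) give

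$$(\xi_l-t_l)\,b_l\ge(b-b^{(l)})'\Sigma(b-b^{(l)}),\qquad\xi_l-t_l=\big(\Sigma(b-b^{(l)})\big)_l+\tau z_l.$$

It follows that $(\xi_l-t_l)b_l\ge0$ and $|\xi_l-t_l|\le C(|b_l|+|z_l|)$. Hence $\sum_l\mathbb E(\xi_l-t_l)^2\le Cp$.

Fix $\kappa>0$. All but $\kappa p$ indices satisfy $\mathbb E(\xi_l-t_l)^2\le C/\kappa$. For such an index, $t_l$ is within $C/\sqrt\kappa$ of $\mathbb E(\xi_l\mid\xi_{-l})$ with probability at least $1/2$. Given $\xi_{-l}$, the variable $\xi_l$ is Gaussian with variance in $[c,C]$. So $\mathbb P(b_l\ge0)$ and $\mathbb P(b_l\le0)$ are both at least some $c_\kappa>0$.

This implies $\mathrm{Var}(b_l)\ge c_\kappa(\mathbb Eb_l)^2$, and thus $\mathbb Eb_l^2\le C_\kappa\mathrm{Var}(b_l)$. By Cauchy–Schwarz and (13),

$$\delta p/2\le\mathbb E\|b\|_1\le C\sqrt\kappa\,p+\sqrt{C_\kappa\,p\,\mathbb Ek}.$$

Taking $\kappa$ small gives $\mathbb Ek\ge3c_1p$ for a constant $c_1>0$.

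**2) With high probability $k\ge c_1p$.** We vary $\tau$, in the spirit of the Steiner formula argument of [16]. Put $\zeta=\tau\Sigma^{-1/2}z/s$. It is a $1$-Lipschitz function of $g$, with divergence $p-k$ and norm at most $C\sqrt p$.

Stein's identity gives $\mathbb E\,g'\zeta=p-\mathbb Ek$. Write $2g'\zeta=\|g\|^2+\|\zeta\|^2-\|g-\zeta\|^2$ and apply Gaussian concentration to the three norms. With high probability, $g'\zeta\le p-\mathbb Ek+c_1p$.

On this event, if $k<c_1p$, then (4) gives for $0<t\le1$

$$\log\frac{q_{\tau e^t,s}(v)}{q_{\tau,s}(v)}=t(p-k)-(e^t-1)g'\zeta-\frac{(e^t-1)^2}2\|\zeta\|^2\ge tc_1p-Ct^2p.$$

The likelihood ratio has mean one. Markov's inequality with a small constant $t$ proves the claim.

**3) Many clusters are proper.** Let $j=\lfloor\kappa p\rfloor$ with $0<\kappa\le c_1/16$. Let $\mathcal E$ be the set of $v$ with $k\ge c_1p$, $\|g\|\le2\sqrt p$ and at most $j$ proper clusters. It suffices to show that $\mathbb P(\mathcal E)$ is exponentially small.

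On $\mathcal E$, the singleton clusters form at most $j+1$ runs of consecutive ranks. So there are at least $c_1p/3$ odd ranks $i$ such that both $i$ and $i+1$ are occupied by singletons. Call such a rank *eligible* if $\mathrm{gap}_i\le L/p$. Since $\|b\|\le C\sqrt p$, the gaps beyond rank $c_1p/8$ sum to at most $C$. For a large constant $L$, at least $c_1p/8$ ranks are therefore eligible.

For a set $I$ of $j$ odd ranks, let $\mathcal E_I$ be the part of $\mathcal E$ on which all of them are eligible. Define a map $\Phi_I$ on $\mathcal E_I$ by fusing the two singletons at each $i\in I$. Precisely, put $t=|b|_{\downarrow i+1}$ and $d=\mathrm{gap}_i/(2KL)$. Keep the signs, and change the two absolute coordinates of $v$ by

$$(t+\mathrm{gap}_i+\lambda_i,\ t+\lambda_{i+1})\ \longmapsto\ (t+\lambda_i-d,\ t+\lambda_{i+1}+d).$$

By (A3), $d\le(\lambda_i-\lambda_{i+1})/2$. So the two variables now form a cluster of value $t$, and $\Phi_I$ is injective outside a null set. Its Jacobian is $(KL)^{-j}$.

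We compare the densities (4) before and after this map. The space $T$ is replaced by a subspace of codimension $j$, so $\tau^{p-k}\det\Sigma_T$ is multiplied by at least $K^{-2j}$. The vector $v$ moves by at most $C/\sqrt p$, so the exponent changes by at most $C$. Hence

$$\mathbb P(\Phi_I(\mathcal E_I))\ge c^j\,\mathbb P(\mathcal E_I),$$

with $c$ independent of $\kappa$.

An image point has at most $2j$ proper clusters, so it arises from at most $4^j$ sets $I$. Summing over $I$ gives

$$\binom{\lceil c_1p/8\rceil}{j}\,c^j\,\mathbb P(\mathcal E)\le4^j.$$

Therefore $\mathbb P(\mathcal E)\le(C\kappa)^j$, which is exponentially small for small $\kappa$. ∎

### Proof of Proposition 2

On the product of the interior of a cell with $\mathbb R^n\setminus\{0\}$, consider the Gaussian field

$$H(v,r)=\big(y-Xb(v)-r,\ \ X'r-\gamma z(v)\big).$$

It is smooth, and nondegenerate because $\sigma>0$. Its absolute Jacobian is $\gamma^{p-k}\det(X'X)_T$, which is nonzero at a zero by uniqueness [9, Lemma 1]. Almost surely the residual is nonzero, and no zero lies over the lower-dimensional boundaries of the cells [2, Proposition 6.11].

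Rice's formula [2, Theorem 6.2] states that the expected number of zeros in a Borel set is the integral over this set of

$$f_{H(v,r)}(0)\ \mathbb E\big[\gamma^{p-k}\det(X'X)_T\ \big|\ H(v,r)=0\big],\tag{14}$$

where $f_{H(v,r)}$ is the density of $H(v,r)$. There is exactly one zero in total, so (14) is the density of $(\widehat v,r)$.

Put $R=\|r\|$ and $\nu^2=\sigma^2+\|h\|^2/n$, and rotate $\mathbb R^n$ so that $r=Re_1$. The equation $H=0$ says that the first row of $G$ is $\sqrt n\,w'/R$, that $\varepsilon_1=\sigma x$, and that the other $n-1$ residuals vanish. Thus

$$f_{H(v,r)}(0)=\frac{e^{-n\|w\|^2/(2R^2)}}{(2\pi R^2/n)^{p/2}\sqrt{\det\Sigma}}\cdot\frac{\varphi(x)}\sigma\cdot(2\pi\nu^2)^{-(n-1)/2}.$$

Given $H=0$, the last $n-1$ rows of $G$ are independent $N(0,I_p-hh'/(n\nu^2))$ vectors. Expand the determinant by the Cauchy–Binet formula, separating the minors that use the first row. For $k\le n$,

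$$\mathbb E[\det(X'X)_T\mid H=0]=\frac{\det\Sigma_T}{n^k}\,\frac{(n-1)!}{(n-k)!}\Big((n-k)\det M+\frac n{R^2}\,w_T'\,\mathrm{adj}(M)\,w_T\Big).$$

This equals $\det\Sigma_T\cdot n!\,D/(n^k(n-k)!)$. For $k>n$ the determinant vanishes.

Integrating over the direction of $r$ contributes $2\pi^{n/2}R^{n-1}/\Gamma(n/2)$, where $\Gamma$ now denotes Euler's function. Given $(v,R)$, the variable $B=n\widehat a=\chi R/\nu$ has density

$$\frac{(\nu/R)^{n-1}B^{n-2}e^{-B^2\nu^2/(2R^2)}}{2^{(n-3)/2}\,\Gamma((n-1)/2)}.$$

Multiply these factors and substitute $B=na$ and $R=\sqrt n\,as$. The powers of $\nu/R$ cancel, and the duplication formula reduces the numerical constant to $2/(n-2)!$. After extracting $q_{\gamma/a,s}(v)$, the density of $(\widehat v,B,R)$ is

$$q_{\gamma/a,s}(v)\,\frac{2n(n-1)\,B^{n-k-2}}{\sigma\,(n-k)!}\,\exp\Big(-\frac{n\sigma^2}{2s^2}-\frac{h'w}{as^2}\Big)\varphi(x)\,D.$$

Since $h'w=R^2-\sigma Rx$, the exponential times $\varphi(x)$ equals $e^{-na}\varphi(x-\sqrt n\sigma/s)$. Finally $dB\,dR=n^{3/2}a\,da\,ds$, which gives (5). ∎

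### Proof of Theorem 2

At a fixed $\omega$, the noise is Gaussian with variance $\sigma^2+\rho^2$, so Section 4 applies with this variance. Let $\mathcal G$ be a grid of $\Omega$ with mesh $p^{-3}$. An event that has high probability at each fixed $\omega$ holds with high probability at all points of $\mathcal G$.

**1) Setting (a).** By the small-ball result of [18], $\mathbb P(\|Wu\|\le t\sqrt n)\le(Ct)^n$ for each unit vector $u$. Using an $\alpha$-net of the sphere, the smallest singular value of $W$ is below $\alpha\sqrt n$ with probability at most $C^p\alpha^{n-p-2}$. So it is at least $c\sqrt n$ with high probability.

The equation $r=Wu$ then gives $c\sqrt n\|u\|\le\|r\|\le C\sqrt n$, where $\|u\|\ge1$. This proves the first two conditions of Definition 3. The third follows from $k\le p$.

**1) Setting (b), at a fixed parameter.** Compare the objective at $\widehat\beta$ and at $\beta$. With (2), this gives $\|\widehat\beta-\beta\|_1\le Cp$ and $\|X(\widehat\beta-\beta)\|\le C\sqrt n$.

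Let $m=\lfloor c_0n\rfloor$ with $c_0$ small. With high probability, every $m$-sparse vector $x$ satisfies

$$\|Xx\|\ge c\|x\|\qquad\text{and}\qquad\|y-Xx\|\ge c\sqrt n.$$

For a fixed support these are the usual Gaussian singular value and chi-square bounds, and a union bound covers the $\binom pm$ supports.

Split $\widehat\beta-\beta=x+\bar x$, where $x$ contains the $m$ largest entries. Then $\|\bar x\|\le Cp/\sqrt m$, so $\|x\|\le C\|Xx\|\le C\sqrt p$. Thus $\|\widehat\beta\|\le C\sqrt p$.

If $\widehat\beta$ is $m$-sparse, then $\|r\|\ge c\sqrt n$. Otherwise $\|z\|_1\ge\lambda_1+\dots+\lambda_m\ge cp$, and again $\|r\|\ge\gamma\|z\|/\|X\|\ge c\sqrt n$.

Consequently $(\widehat a,\widehat s)$ lies with high probability in a fixed square $[c_2,C_2]^2$, on which $D\le C$. There the Poisson factor in (5) is at most $e^{-cn}$ whenever $n-k\le c_2n/2$. Since $q_{\gamma/a,s}$ integrates to one, $k\le(1-c_2/2)n$ with high probability. Formula (5) also gives, for every Borel set $E$,

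$$\mathbb P(v(\omega)\in E)\le Ce^{-cp}+Cn^{3/2}\sup_{a,s\in[c_2,C_2]}\int_Eq_{\gamma/a,s}.\tag{15}$$

**1) Setting (b), at all parameters.** We have shown that, with high probability, all points of $\mathcal G$ are $K_1$-regular for some constant $K_1\ge K$. Put $K'=2K_1$. Apply Lemmas 3–5 with $K'$ in place of $K$, taking the tolerance $1/(KK')$ in Lemma 3.

Suppose that some parameter is not $K'$-regular. Move towards it from the nearest grid point $\omega_0$, and let $\omega_*$ be the infimum of the non-regular points on this segment. By (8) and continuity, every $\omega$ on the segment close enough to $\omega_*$ satisfies

$$\|\widehat\beta(\omega)-\widehat\beta(\omega_0)\|_1+\|r(\omega)-r(\omega_0)\|\le Cp^{-2}.$$

Such an $\omega$ is bounded with constant $K'$. Each of its gaps larger than $\alpha/p$ is also a cut at $\omega_0$. By Lemma 3,

$$k(\omega)\le k(\omega_0)+n/K'\le(1-1/K')n.$$

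So $\omega_*$ and all nearby points of the segment are $K'$-regular, which is a contradiction.

**2)** Fix $\omega$. In setting (a), condition on $X$. The eigenvalues of $X'X$ lie in $[c,C]$ with high probability, and the problem is (3) with $X'X$ in place of $\Sigma$. So Proposition 1 applies, with a larger constant. In setting (b), combine Proposition 1 with (15).

In both settings, with high probability, every grid point with $\|\widehat\beta\|_1\ge\delta p/2$ has at least $c_3p$ proper clusters. If $\|\widehat\beta(\omega)\|_1\ge\delta p$, then by (8) the nearest grid point is of this kind. By statement 1 of Theorem 1 with tolerance $c_3/2$, at least $c_3p/2$ of its proper clusters are also clusters at $\omega$.

**3)** Put $f=X'XX'\varepsilon$. The optimality condition gives

$$f'\widehat\beta(\gamma)=\varepsilon'XX'y-\gamma\,\varepsilon'Xz.$$

By the small-ball result of [18], $\mathrm{tr}(X'X)\ge cp$ with high probability. Given $X$, the first term concentrates around $\sigma^2\mathrm{tr}(X'X)$, and the second is at most $C\gamma p$ in absolute value. These constants depend only on $K$. So with high probability $f'\widehat\beta(\gamma)\ge c_4p$ for all $\gamma\le\gamma_0(K)$.

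For any $t>0$,

$$f'\widehat\beta\le t\|\widehat\beta\|_1+\|\widehat\beta\|\,\big\|(|f|-t)_+\big\|.$$

Given $X$, the vector $f$ is centered Gaussian with covariance of bounded norm. By statement 1, $\|\widehat\beta\|\le C\sqrt p$. For a large constant $t$, Gaussian concentration then makes the last term at most $c_4p/2$ with high probability. Hence $\|\widehat\beta(\gamma)\|_1\ge c_4p/(2t)$. ∎

### Proof of Corollary 2

Choose an orthogonal matrix $O$, depending only on $\tilde\varepsilon$, with $Oe_1=\tilde\varepsilon/\|\tilde\varepsilon\|$. The triple $(OG,O\varepsilon,\tilde\varepsilon)$ has the same law as $(G,\varepsilon,\tilde\varepsilon)$. Moreover the data $(OX,\,Oy+\rho\tilde\varepsilon)$ and $(X,\,y+\rho\|\tilde\varepsilon\|e_1)$ give the same solution. So Theorems 1 and 2 apply, uniformly in $\rho$, to perturbations of the first response alone.

Let $\ell=y_1-(X\widehat\beta^-)_1$. The vector $\widehat\beta^-$ solves the full problem with response $y-\ell e_1$, because its first residual is then zero. This corresponds to $\rho=-\ell/\|\tilde\varepsilon\|$.

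Given the other observations, $\ell$ is centered Gaussian with variance $\sigma^2+\|\Sigma^{1/2}(\beta-\widehat\beta^-)\|^2/n$. By Theorem 2 applied to the other $n-1$ observations, this variance lies in $[\sigma^2,C]$ with high probability. Hence $A/p\le|\rho|\le n^{-1/4}$ with probability at least $1-C/\sqrt p$. Statement 2 of Theorem 1 concludes the proof. ∎

## References

[1] K. Asgari, A. Montanari, and B. Saeed. Local minima of the empirical risk in high dimension: general theorems and convex examples. *arXiv:2502.01953*, 2025.

[2] J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

[3] M. Bogdan, E. van den Berg, C. Sabatti, W. Su, and E. J. Candès. SLOPE—adaptive variable selection via convex optimization. *The Annals of Applied Statistics*, 9(3):1103–1140, 2015.

[4] M. Bogdan, X. Dupuis, P. Graczyk, B. Kołodziejek, T. Skalski, P. Tardivel, and M. Wilczyński. Pattern recovery by SLOPE. *arXiv:2203.12086*, 2022.

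[5] H. D. Bondell and B. J. Reich. Simultaneous regression shrinkage, variable selection, and supervised clustering of predictors with OSCAR. *Biometrics*, 64(1):115–123, 2008.

[6] A. J. Bray and M. A. Moore. Chaotic nature of the spin-glass phase. *Physical Review Letters*, 58(1):57–60, 1987.

[7] Z. Bu, J. M. Klusowski, C. Rush, and W. J. Su. Algorithmic analysis and statistical estimation of SLOPE via approximate message passing. *IEEE Transactions on Information Theory*, 67(1):506–537, 2021.

[8] M. Celentano, A. Montanari, and Y. Wei. The Lasso with general Gaussian designs with applications to hypothesis testing. *The Annals of Statistics*, 51(5):2194–2220, 2023.

[9] X. Dupuis and P. Tardivel. The solution path of SLOPE. In *International Conference on Artificial Intelligence and Statistics*, 2024.

[10] M. Figueiredo and R. Nowak. Ordered weighted $\ell_1$ regularized regression with strongly correlated covariates: theoretical aspects. In *Artificial Intelligence and Statistics*, pages 930–938, 2016.

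[11] I. Hejný, J. Wallin, and M. Bogdan. Weak pattern convergence for SLOPE and its robust versions. *arXiv:2303.10970*, 2023.

[12] H. Hu and Y. M. Lu. SLOPE for sparse linear regression: asymptotics and optimal regularization. *arXiv:1903.11582*, 2019.

[13] Y. Li and Y. Singer. The well-tempered Lasso. In *International Conference on Machine Learning*, pages 3024–3032, 2018.

[14] A. E. Litvak, A. Pajor, M. Rudelson, and N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. *Advances in Mathematics*, 195(2):491–523, 2005.

[15] J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. In *International Conference on Machine Learning*, pages 353–360, 2012.

[16] M. B. McCoy and J. A. Tropp. From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete & Computational Geometry*, 51(4):926–963, 2014.

[17] S. Nomura. An exact solution path algorithm for SLOPE and quasi-spherical OSCAR. *arXiv:2010.15511*, 2020.

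[18] M. Rudelson and R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. *International Mathematics Research Notices*, 2015(19):9594–9617, 2015.

[19] U. Schneider and P. Tardivel. The geometry of uniqueness, sparsity and clustering in penalized estimation. *Journal of Machine Learning Research*, 23(331):1–36, 2022.

[20] V. V. Vysotsky. Clustering in a stochastic model of one-dimensional gas. *The Annals of Applied Probability*, 18(3):1026–1058, 2008.

[21] Q. Zhou. Monte Carlo simulation for Lasso-type problems by estimator augmentation. *Journal of the American Statistical Association*, 109(508):1495–1516, 2014.
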